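# Speed Scaling with a Solar Cell in Changing Light

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a processor that uses power $s^\alpha$ at speed $s$, and that is supplied by a battery and a solar cell whose output changes over time. Jobs with deadlines arrive online. By what factor must the cell and the battery be enlarged so that an online scheduler meets all deadlines whenever an offline scheduler can? For steady light and an unbounded battery, a constant factor is known to suffice. We determine the worst-case factor for changing light, up to constants that depend only on $\alpha$. If job windows have at most $\Delta$ time slots and the scheduler sees $\lambda$ slots of the harvest, it is

$$\Theta\left(\log\Big(1+\frac{\Delta}{\lambda}\Big)+\Big(\frac{\log\log\Delta}{\log\log\log\Delta}\Big)^{\alpha}\right).$$

In particular, no constant factor suffices even with a perfect forecast. If windows are unrestricted but the harvest stays between known positive bounds of ratio $\rho\ge2$, the factor is $\Theta(\log\rho)$ with no forecast and $\Theta((\log\log\rho/\log\log\log\rho)^\alpha)$ with a perfect one. The algorithms work for every battery capacity, and the lower bounds hold for an unbounded battery.

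## 1 Introduction

A device that harvests energy has to decide when to spend it. Running a job slowly saves energy overall, but it draws on the battery early. Waiting preserves the battery for urgent jobs, but it makes the postponed work more expensive.

Bansal, Chan and Pruhs [4] began the theoretical study of this trade-off for speed scaling with deadlines. They assumed a constant recharge rate and an unbounded battery, and showed that algorithms designed to minimize total energy also need a nearly minimal solar cell. This suggested that harvesting does not change the online problem much.

Sunlight is not constant, however, and once it varies those algorithms fail. Consider one job of size $\Delta^{1-1/\alpha}$ whose window has $\Delta$ slots. It is feasible if one unit of energy arrives in the first slot. It is also feasible if no energy arrives until $\Delta^{\alpha-1}$ units do in the last slot. An algorithm that ignores the harvest must therefore wait for the last slot, and it loses a factor $\Delta^{\alpha-1}$ in the first case.

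This leaves two questions. How well can an algorithm do if it adapts to the light? And how much of its loss would a weather forecast remove? We answer both up to constant factors.

### 1.1 Related Results

Yao, Demers and Shenker [13] introduced speed scaling with deadlines, together with the optimal offline algorithm YDS and the online algorithms AVR and OA. Further constant-competitive algorithms for total energy include BKP [5] and qOA [3].

For a constant recharge rate and an unbounded battery, [4] shows that YDS is a 2-approximation and that BKP is $4(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$-competitive. If the rate varies by a factor $\rho$, this gives a ratio of $O(\rho)$. Barcelo, Kling, Nugent and Pruhs [6] give a combinatorial offline algorithm for a constant rate and well-separated discrete speeds. We know of no earlier bounds for the online problem of [4] with an arbitrary harvest.

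A varying harvest has been studied in neighboring models. Moser, Brunelli, Thiele and Benini [9] assume that the energy of a job does not depend on its speed. In that model lazy scheduling is optimal when the harvest is known. Our results show that this has no analogue for convex power, even up to a constant factor. For energy-harvesting transmitters, there are offline algorithms [12], competitive algorithms for completion time [11], and near-optimal throughput policies for i.i.d. harvests [10]. Deshmukh and Vaze [7] observe that an unforeseen burst of energy just before a deadline defeats online algorithms that minimize grid energy. Our first lower bound also uses such a burst.

With a known harvest, our problem is a convex relative of online mixed packing and covering. The general guarantees there are logarithmic in the number of constraints [1].

### 1.2 Our Results

Let $\Lambda(x)=\log\log x/\log\log\log x$ for $x\ge2^{16}$, and $\Lambda(x)=2$ for smaller $x$. Logarithms are to base 2, and hidden constants depend only on $\alpha$.

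Our main result is Theorem 4. For windows of length at most $\Delta$ and lookahead $\lambda$, the optimal competitive ratio, in the worst case over harvests and battery capacities, is
$$\Theta\big(\log(1+\Delta/\lambda)+\Lambda(\Delta)^\alpha\big).$$
So the ratio is $\Theta(\log\Delta)$ with no forecast, and a forecast of $\Delta^{0.99}$ slots improves it by only a constant factor. A forecast of $\Delta$ slots improves it almost exponentially, and is as good as knowing the entire future harvest.

In Section 3 we prove the two lower bounds. The bound for a perfect forecast uses a simple harvest: an initial charge, a long night, and a sunrise during which the light grows geometrically.

In Section 4 we give an algorithm, SPLIT, that matches this bound. It divides each job on arrival among a few parts of its window. A bounded reserve is set aside for each range of exchange rates between two parts.

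In Section 5 we combine SPLIT with a capped version of AVR to obtain the bound for every $\lambda$.

In Section 6 we drop the bound on windows and assume that the harvest stays between known positive bounds of ratio $\rho$. The $O(\rho)$ bound improves to a tight $\Theta(\log2\rho)$ with no forecast, and to a tight $\Theta(\Lambda(\rho)^\alpha)$ with a perfect one. The case $\rho=1$ gives a constant ratio for steady light and every battery capacity. We have not optimized the dependence on $\alpha$.

### 1.3 Formal Problem Statement

Time is divided into slots, where slot $t$ is $(t-1,t]$. Job $j$ has size $w_j>0$, an integer release time $r_j\ge0$ and an integer deadline $d_j>r_j$. It is revealed at time $r_j$ and must be processed, with preemption, in its *window* $(r_j,d_j]$ of length $\ell_j=d_j-r_j$. Speed $s$ requires power $s^\alpha$, for a fixed $\alpha>1$. We write $\beta=1-1/\alpha$. By convexity we may take the speed to be constant in each slot, although several jobs may share a slot.

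The cell yields $h_t\ge0$ units of energy in slot $t$. The battery has capacity $B\in[0,\infty]$ and starts empty. In slot $t$ the device may spend $h_t$ plus the contents of the battery. The remainder is stored, and any excess over $B$ is lost. An instance is *feasible* if some schedule meets all deadlines in this way. Constant $h_t$ and $B=\infty$ give the model of [4].

An online algorithm has *lookahead* $\lambda\ge1$ if it knows $h_t,\dots,h_{t+\lambda-1}$ at the start of slot $t$. Thus $\lambda=1$ means no forecast, and $\lambda=\infty$ means a perfect one. The algorithm is *$c$-competitive* if it meets all deadlines of every feasible instance using harvest $ch$ and capacity $cB$. It knows $\alpha$, $B$, and the bound $\Delta$ on window lengths or the bounds on the harvest, whichever is assumed.

## 2 Preliminaries

Write $h(t,t']=h_{t+1}+\dots+h_{t'}$, and similarly for other sequences. Let $F_t=\min(B,h(0,t])$, the most that the battery can contain at time $t$. Note that $F_t$ is nondecreasing and that $F_{t'}\le F_t+h(t,t']$.

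**Observation 1.** *The device can spend $p_t$ in every slot $t$ if and only if $p(t,t']\le F_t+h(t,t']$ for all $0\le t<t'$.*

*Proof.* Necessity is clear. Suppose that the device first runs short in slot $t'$. Let $t<t'$ be the last time at which the battery was full, or $0$ if there is none. The battery then held $F_t$, and nothing has been lost since. So the inequality fails. □

**Epochs.** We replace the battery by independent budgets. Let $\tau_0=0$ and $f_k=F_{\tau_k}$, and let $\tau_{k+1}$ be the first slot $t>\tau_k$ with $h(\tau_k,t]>f_k$. The slots are partitioned into *epochs* of two kinds.

- Each slot $\tau_k$ with $k\ge1$ is a *mark*. Its budget is $F_{\tau_k-1}+h_{\tau_k}$.
- The slots strictly between $\tau_k$ and $\tau_{k+1}$, if there are any, form *gap $k$*. Its budget is $2f_k$. The last gap may be infinite.

Let $E_K$ be the budget of epoch $K$, and let $G_K=E_K^{1/\alpha}$. Even with no forecast, an algorithm knows the current epoch and its budget.

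**Lemma 1.**

1. *A feasible schedule spends at most $E_K$ in each epoch $K$.*
2. *A schedule that spends at most $cE_K$ in each epoch $K$ can be run with harvest $6ch$ and capacity $6cB$.*
3. *If $t\in K$ then $F_t\le E_K$. If $K$ is a gap and $t$ lies in $K$ or later, then $E_K\le2F_t$.*

*Proof.* The harvest in gap $k$ is at most $f_k$. This gives parts 1 and 3.

For part 2, take an interval $(t,t']$ with $\tau_k\le t<\tau_{k+1}$. It meets at most gap $k$, the marks $\tau_{k+1},\dots,\tau_n$ that it contains, and the gaps following these marks. Gap $k$ has budget at most $2F_t$. Let $y_l$ be the budget of mark $\tau_l$. The gap following this mark has budget at most $2y_l$. Moreover $y_{k+1}\le F_t+h(t,\tau_{k+1}]$, and for $l>k+1$,
$$y_l\le f_{l-1}+h(\tau_{l-1},\tau_l]\le2h(\tau_{l-1},\tau_l].$$
The budgets therefore sum to at most $6(F_t+h(t,t'])$, and Observation 1 applies. □

**Capacity.** By Hölder's inequality, energy $E$ does at most $E^{1/\alpha}\ell^\beta$ work in time $\ell$. Define the *capacity* of a set $X$ of slots by
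$$\operatorname{cap}(X)=\sum_K G_K\,|X\cap K|^\beta .$$
In the upper bound proofs, OPT denotes a fixed feasible schedule. It does at most $\operatorname{cap}(X)$ work in $X$.

**EDF and AVR.** We use two standard facts.

First, at given speeds, earliest deadline first (EDF) meets all deadlines if and only if every interval supplies at least the total size of the jobs whose windows it contains. It suffices to check intervals that are unions of windows.

Second, AVR runs each job at speed $w_j/\ell_j$ throughout its window and adds these speeds. It uses $O(1)$ times the energy of any schedule that completes the same jobs [13, 2].

## 3 Lower Bounds

In this section $B=\infty$. We begin with the cost of a short forecast.

**Theorem 1.** *For $1\le\lambda\le\Delta$, every online algorithm with lookahead $\lambda$ has competitive ratio $\Omega(\log(\Delta/\lambda))$ on instances with windows of length at most $\Delta$.*

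*Proof.* Let $h_1=1$. There is no further harvest until a single burst, which the adversary places later.

A job of *order* $n$ has window length $\ell=2^n\lambda$ and size $\ell^\beta$, so one unit of energy completes it. Cut its window into consecutive pieces $P_1,\dots,P_{n+1}$ of lengths $\ell/2,\ell/4,\dots,\lambda,\lambda$. For $n=0$ there is just one piece. Let
$$\varepsilon=\Big(\sum_{i\ge1}i^{1/\alpha}2^{(1-i)\beta}\Big)^{-\alpha}.$$
Since $|P_i|\le2^{1-i}\ell$, an algorithm that spends less than $\varepsilon i$ in every $P_i$ cannot complete the job.

At time 0 the adversary releases a job of order $n_0=\lfloor\log(\Delta/\lambda)\rfloor$. Suppose that the current job has order $n$. If the algorithm spends at least $\varepsilon i$ in a piece $P_i$ with $i\le n-1$, then at the end of that piece the adversary releases a job of order $n-i-1$, which becomes the current job. Its window is the first half of what remains of the previous window.

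If this happens for no $i\le n-1$, the current job is the last. Let $d$ be its deadline. The adversary puts the burst in slot $d+1$, with enough energy to complete all earlier jobs in that slot. This choice is made by time $d-\lambda$, so it agrees with every forecast given so far.

The instance is feasible. The initial unit completes the last job, and all other deadlines are at least $d+1$.

Each time the order drops by $i+1$, the algorithm has spent at least $\varepsilon i\ge\varepsilon(i+1)/2$. If the last job has order $n$, the algorithm must also spend at least $\varepsilon n$ in one of its final two pieces. These expenditures occur in disjoint periods before the burst. Hence $c\ge\varepsilon n_0/2$. □

We now show that the ratio is unbounded even when the harvest is known. The idea is that a unit of work postponed to the morning saves little energy early in the night and much more later on. The algorithm cannot tell which unit is worth postponing.

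**Theorem 2.** *Every online algorithm with a perfect forecast has competitive ratio $\Omega(\Lambda(\Delta)^\alpha)$ on instances with windows of length at most $\Delta$.*

*Proof.* Let $L\ge3$ be an integer, and suppose that an algorithm is $c$-competitive with $c<(L/16)^\alpha$. Set
$$S=\lceil L^{1/\beta}\rceil,\qquad Q=S^{\alpha-1},\qquad M=\lceil Q^{L+1}\rceil,\qquad \omega_g=S^{(g-1)L\beta}\quad(1\le g\le M).$$
Then $Q\ge L^\alpha\ge2^\alpha c+2$, and $\omega_{g+1}\ge2\omega_g$.

The *night* consists of periods of lengths $S^{ML},S^{ML-1},\dots,S$, in this order. It is followed by $M$ *morning* slots. The harvest is 1 in the first slot of the night and 0 in the rest of it. In morning slot $g$ it is $\omega_g^\alpha$.

The night is divided into rounds $g=M,M-1,\dots,1$. Round $g$ consists of periods $i=L,L-1,\dots,1$, where period $i$ has length $S^{(g-1)L+i}$. Doing $\omega_g$ work at constant speed in this period costs exactly $Q^{-i}$.

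At the start of each period of round $g$, the adversary releases a job of size $\omega_g$ that is due at the end of morning slot $g$. It ends the releases for this round after the first period in which the algorithm does at least $\omega_g/2$ work. Let $i_g$ be the period of the round's last release. The adversary releases nothing more once either of the following happens:

- (a) the algorithm does less than $\omega_g/2$ work in all $L$ periods of some round $g$;
- (b) the sum of $Q^{-i_g}$ over the rounds played exceeds $2^\alpha c$.

One of these does happen, since $MQ^{-L}\ge Q>2^\alpha c$.

The instance is feasible. Run the last job of round $g$ in morning slot $g$, using that slot's harvest. Run every other job in the period of its release. The energy used at night is at most
$$\sum_g\sum_{i>i_g}Q^{-i}\le\frac{\sum_gQ^{-i_g}}{Q-1}\le\frac{2^\alpha c+1}{Q-1}\le1 .$$

Suppose that (a) happens in round $g$. More than $L\omega_g/2$ work from this round then remains. The rest of the night has length at most $2S^{(g-1)L}$, so the algorithm does at most $2c^{1/\alpha}\omega_g$ work in it. By morning slot $g'$ it has received at most $3c\,\omega_{g'}^\alpha$ energy. It therefore does at most $(3c)^{1/\alpha}\sum_{g'\le g}\omega_{g'}\le6c^{1/\alpha}\omega_g$ work in the first $g$ morning slots. Since $8c^{1/\alpha}<L/2$, it misses a deadline.

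If (a) never happens, the algorithm spends at least $2^{-\alpha}Q^{-i_g}$ in each round played. By (b) it spends more than $c$ during the night, which is impossible.

The horizon $T\le2S^{ML}+M$ satisfies $\log\log T=O(L\log L)$. For large $\Delta$ we can thus take $L=\Omega(\Lambda(\Delta))$ with $T\le\Delta$. □

*Remark.* Both bounds hold for randomized algorithms that always meet the deadlines and need a factor $c$ in expectation. Doing the expected amount of work on each job in each slot gives a deterministic online algorithm. It is $c$-competitive by Jensen's inequality and Observation 1.

## 4 An Algorithm with a Forecast

In this section windows have length at most $D$, and the lookahead is at least $2D$.

A job is *inner* if its window lies in one epoch. Any other window consists of two *ends* and a *middle*. The ends are its intersections with the first and last epochs that it meets. The middle consists of the epochs in between, and may be empty. The first end is a suffix of its epoch, and we say that it lies on the right *side* of that epoch. The last end is a prefix, and lies on the left side of its epoch.

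**Measuring load.** Suppose that each job in some set has a *scale* $\theta_j>0$. For an integer $v$, *bin* $v$ holds the jobs with $2^v\le\theta_j<2^{v+1}$. For a nonnegative vector $z$, let
$$\operatorname{load}_v(z)=2^{-v}\sum_{j\in\text{bin }v}z_j,\qquad \|z\|_\theta=\Big(\sum_v\operatorname{load}_v(z)^\alpha\Big)^{1/\alpha}.$$
This quantity is monotone and satisfies the triangle inequality, and its $\alpha$-th power is superadditive. Also
$$\|z\|_{2^i\theta}=2^{-i}\|z\|_\theta\ \text{ for integers } i,\qquad\quad \|z\|_{\theta'}\le2\|z\|_\theta\ \text{ if }\theta'\ge\theta. \tag{1}$$
For the inequality, note that the load of bin $v$ under $\theta'$ is at most $\sum_{i\ge0}2^{-i}\operatorname{load}_{v-i}(z)$, and apply Minkowski's inequality.

The next lemma is a discrete form of Hardy's inequalities [8].

**Lemma 2.** *Consider jobs that each have an end on the same side of an epoch $K$, and let $\theta_j>0$ be the capacity of that end.*

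1. *If OPT does $z_j$ work on job $j$ in this end, then $\|z\|_\theta\le4$.*
2. *For any $z\ge0$, spreading each $z_j$ uniformly over its end and adding the speeds uses energy $O(\|z\|_\theta^\alpha E_K)$.*

*Proof.* Write $G=G_K$, and measure time by distance from the common endpoint. Define $y_v$ by $Gy_v^\beta=2^v$, and let $Y_v=(y_v,y_{v+1}]$. An end in bin $v$ has length in $[y_v,y_{v+1})$.

For part 1, let $\eta_v^\alpha$ be the energy that OPT spends in $Y_v\cap K$. Then $\sum_v\eta_v^\alpha\le G^\alpha$, and OPT does at most $2^{v+1}\eta_v/G$ work in $Y_v\cap K$. Hence $\operatorname{load}_v(z)\le\sum_{i\ge0}2^{1-i}\eta_{v-i}/G$. Minkowski's inequality gives the claim.

For part 2, only bins $v\ge k$ contribute to the speed on $Y_k$. Bin $v$ contributes at most $2^v\operatorname{load}_v(z)/y_v=G\operatorname{load}_v(z)\,y_v^{-1/\alpha}$. Since $|Y_k|\le y_{k+1}$, the $L^\alpha$ norm of the speed on $Y_k$ is at most
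$$G\sum_{i\ge0}2^{(1-i)/(\alpha-1)}\operatorname{load}_{k+i}(z).$$
Apply Minkowski's inequality again. □

**Groups.** Consider a job $j$ that is not inner. Its *major end* is the end of larger capacity, with ties broken arbitrarily, and the other is its *minor end*. Let $a_j$, $o_j$ and $m_j$ be the capacities of the major end, the minor end and the middle.

The job is *wide* if $m_j\ge a_j$. Otherwise it *belongs* to the side $P$ containing its major end, and we set $b_j=\max(o_j,m_j)\le a_j$. If $b_j>0$, we put the job in one of the *groups of $P$*.

- If $m_j\ge o_j$, it joins the *middle group* $(P,\lfloor\log m_j\rfloor)$. Its *fallback* is its middle.
- If $m_j<o_j$, it joins the *pair group* $(P,P')$, where $P'$ is the side containing its minor end. Its fallback is its minor end.

In both cases $b_j$ is the capacity of the fallback.

The *strength* of an epoch $K$ is $G_K\min(|K|,D)^\beta$, with ties broken by position. A pair group $(P,P')$ is *upward* if the epoch of $P'$ is stronger than that of $P$, and *downward* otherwise. With lookahead $2D$, all of this can be determined when the job is released.

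**The algorithm SPLIT.** For an integer $L\ge1$, let $R$ be the largest power of 2 not exceeding $\max(2,L^{1/\alpha})$. Choose the least $L$ with $R^L\ge\log D+2$. Then
$$L=O(\Lambda(D)),\qquad RL^\beta\le2L. \tag{2}$$
The *level* of a job in a group is $\lfloor\log_R(a_j/b_j)\rfloor\ge0$. For each middle group or downward pair group, and each $q<L$, the jobs of level $q$ in that group form a *reserve*. A new job $j$ is treated as follows.

1. If it is inner, it is given to AVR.
2. If it is wide, all of it is assigned to its middle.
3. If it is in a reserve, let $z_j$ be the largest amount in $[0,w_j]$ that keeps $\|z\|_b\le12$ on this reserve. Then $z_j$ is assigned to its fallback, and $w_j-z_j$ to its major end.
4. Otherwise we set $z_j=0$ and assign all of it to its major end.

Work assigned to an end is spread uniformly over that end. Work assigned to middles is run by EDF, with each middle as its window. For this purpose we provide, in every epoch $K$ with $|K|\le D$, the constant speed that does $(48L+3)\operatorname{cap}(K)$ work in $K$. The processor runs at the sum of all these speeds.

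We first check that the deadlines are met. Only the middles need an argument.

**Lemma 3.** *All work assigned to middles is completed.*

*Proof.* Let $U$ be an interval that is a union of middles. It consists of whole epochs of length at most $D$, so it supplies $(48L+3)\operatorname{cap}(U)$ work. Consider the jobs that assign work to a middle inside $U$.

If such a job is wide or has its major end in $U$, then both its ends have capacity at most $\operatorname{cap}(U)$. The windows of all these jobs lie in one interval of capacity at most $3\operatorname{cap}(U)$. Since OPT completes them, this bounds their total size.

Every other such job belongs to one of the two sides that border $U$ from outside. It lies in a middle group $(P,v)$ with $2^v\le\operatorname{cap}(U)$. Each reserve of this group assigns at most $12\cdot2^v$ work to middles. Summing over the two sides, the $L$ levels and all $v$ gives at most $48L\operatorname{cap}(U)$. □

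We now bound the energy. For a job that belongs to a side, let $x_j$ be the work that OPT does on it in its major end, and let $u_j=w_j-x_j$. Note that $u_j=0$ if $b_j=0$.

**Lemma 4.** *Let $P$ be a side.*

1. *For every $y>0$, the jobs of $P$ with $b_j\le y$ satisfy $\sum u_j\le2y$.*
2. *On each group, $\|u\|_b\le6$.*
3. *Under the scales $b$, each bin meets at most three groups of $P$.*
4. *There is at most one side $P'$ of a stronger epoch such that the pair group $(P,P')$ or $(P',P)$ is nonempty.*

*Proof.* (1) The parts of these windows outside the epoch of $P$ are nested intervals. Each has capacity at most $m_j+o_j\le2y$.

(2) A middle group occupies a single bin, so part 1 gives $\|u\|_b\le4$. In a pair group, OPT's work in the minor ends has norm at most 4 by Lemma 2. The jobs also share one middle, whose capacity $m$ is less than every $b_j$. OPT does at most $m$ work there, and each unit of it adds at most $2/m$ to the sum of the loads. So this work has norm at most 2.

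(3) A bin meets at most one middle group. Suppose that jobs $j,j',j''$ from three pair groups of $P$ lie in bin $v$, listed by increasing distance of the minor side from $P$. The middle of $j''$ contains the minor ends of $j$ and $j'$, which lie in different epochs. So $b_{j''}>m_{j''}\ge b_j+b_{j'}\ge2^{v+1}$, a contradiction.

(4) Take a job $j$ in such a group. Both epochs have strength at least $o_j$, since ends have length at most $D$. Every epoch between them has strength at most $m_j<o_j$. So the epoch of $P'$ is the nearest stronger epoch in the direction that $P$ faces. □

The next lemma is the main step. A full reserve shows that OPT also did much of that reserve's work in the major ends, at a similar exchange rate.

**Lemma 5.** *On the jobs that belong to any one side $P$, we have $\|w-z\|_a=O(L)$.*

*Proof.* We have $w_j-z_j\le x_j+u_j$, and $\|x\|_a\le4$ by Lemma 2. It remains to bound $\|u\|_a$ on the jobs with $z_j<w_j$ and $b_j>0$. Such a job lies in an upward group, has level at least $L$, or lies in a reserve that ends up *full*, meaning that $\|z\|_b=12$ on it.

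*Upward groups.* By Lemma 4(4), $P$ has at most one. On it, $\|u\|_a\le2\|u\|_b\le12$ by (1) and Lemma 4(2).

*Levels at least $L$.* If such a job lies in bin $v$ under the scales $a$, then $b_j\le2^{v+1}R^{-L}$. By Lemma 4(1), each bin therefore has load at most $4R^{-L}$. All $a_j$ lie in $[G_K,G_KD^\beta]$, where $K$ is the epoch of $P$, so at most $\log D+2$ bins are occupied. Hence $\|u\|_a\le4$ on these jobs.

*Full reserves.* On a full reserve, $\|w\|_b\ge12$ and $\|u\|_b\le6$. Thus $\|x\|_b\ge6\ge\|u\|_b$ on it.

Let $u^q$ and $x^q$ be the restrictions of $u$ and $x$ to the union of the full level-$q$ reserves of $P$. With sums ranging over these reserves, Lemma 4(3) and superadditivity give
$$\|u^q\|_b^\alpha\le3^{\alpha-1}\sum\|u\|_b^\alpha\le3^{\alpha-1}\sum\|x\|_b^\alpha\le3^{\alpha-1}\|x^q\|_b^\alpha .$$
At level $q$ we have $R^qb_j\le a_j<R^{q+1}b_j$. So by (1),
$$\|u^q\|_a\le2R^{-q}\|u^q\|_b\le6R^{-q}\|x^q\|_b\le12R\,\|x^q\|_a .$$
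Hölder's inequality, superadditivity and (2) now give
$$\sum_{q<L}\|u^q\|_a\le12RL^\beta\Big(\sum_{q<L}\|x^q\|_a^\alpha\Big)^{1/\alpha}\le12RL^\beta\|x\|_a\le96L .$$
Adding the three cases proves the lemma. □

**Theorem 3.** *Suppose that windows have length at most $D$ and the lookahead is at least $2D$. For every $B$ and every feasible instance, SPLIT meets all deadlines and spends $O(\Lambda(D)^\alpha E_K)$ in each epoch $K$. It is therefore $O(\Lambda(D)^\alpha)$-competitive.*

*Proof.* The deadlines are met by Lemma 3. In epoch $K$ the speed is a sum of at most six components.

- AVR on the inner jobs uses energy $O(E_K)$, since OPT completes these jobs within $K$.
- The speed provided for middles uses at most $(48L+3)^\alpha E_K$.
- On each of the two sides, the work assigned to major ends uses $O(L^\alpha E_K)$, by Lemmas 5 and 2.
- On each of the two sides, the work assigned to minor ends comes from downward groups, and so from a single group by Lemma 4(4). Its $L$ reserves have $\|z\|_b\le12L$ in total. So this work uses $O(L^\alpha E_K)$ by Lemma 2.

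The total energy in $K$ is $O(L^\alpha E_K)$. Now apply (2) and Lemma 1. □

## 5 An Algorithm for Every Lookahead

Suppose now that windows have length at most $\Delta$. We may assume $\lambda\le\Delta$, by ignoring the rest of the forecast. Let $\kappa=\lceil\lambda/4\rceil$ and $D=2(\kappa-1)$, so that $2D\le\lambda$.

Jobs with $\ell_j\le D$ are given to SPLIT. The others are *long*. The *checkpoint* $e_j$ of a long job is the largest multiple of $\kappa$ that is at most $d_j$. Note that $e_j-r_j>\ell_j/2$.

Long jobs are run in order of their deadlines $d_j$, at a speed $s(t)$ defined below. At time $e_j$, job $j$ is withdrawn, and whatever is left of it is given to SPLIT as a new job with window $(e_j,d_j]$. When $\kappa=1$ we will see that nothing is left, so SPLIT is not used.

**The speed for long jobs.** We set $s(t)=s_0(t)+\sum_{i\ge0}\sigma_i(t)$.

The *base speed* $s_0$ ignores the jobs. Cut each epoch $K$ at the multiples of $\kappa$ into consecutive pieces $X_1,X_2,\dots$. Let $N=\lceil\Delta/\kappa\rceil+1$. On $X_n$ with $n\le N$, set
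$$s_0(t)=3\big(E_K/(n|X_n|)\big)^{1/\alpha}.$$
The lookahead reveals $|X_n|$ when this piece begins. Slots in pieces with $n>N$ are *late*, and have $s_0(t)=0$.

A long job has *class* $i$ if $2^i\le\ell_j<2^{i+1}$. It is *active* in the slots of $(r_j,e_j]$. Let $A_i(t)$ be the sum of $w_j/(e_j-r_j)$ over the class-$i$ jobs active in slot $t$, and set
$$\sigma_i(t)=\min\big\{A_i(t),\ 24\,(F_t/2^i)^{1/\alpha}\big\}.$$

**Lemma 6.** *Let $e$ be a multiple of $\kappa$, let $t_0<e$ be a nonnegative integer, and let $J$ be a set of long jobs with $r_j\ge t_0$ and $e_j\le e$. Then OPT does at most $s(t_0,e]$ work on $J$ in $(t_0,e]$.*

*Proof.* For $n\le N$, the base speed does at least $3G_Kn^{-1/\alpha}\sum_{l\le n}|X_l|^\beta$ work in the first $n$ pieces of $K$. This is at least their capacity. For $n\le2$ this follows from the subadditivity of $y\mapsto y^\beta$. For $n\ge3$ it holds because at least $n-2\ge n/3$ of the pieces have length $\kappa$.

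Call a slot of $(t_0,e]$ *uncovered* if it is late, or if its epoch contains both slots $t_0$ and $t_0+1$. The remaining slots of $(t_0,e]$ form initial runs of whole pieces of their epochs. So $s_0$ supplies at least the work that OPT does in them.

Let $w'_j$ be the work that OPT does on $j\in J$ in uncovered slots. This work is done in the epoch containing slot $r_j+1$, and that epoch is a gap. For the epoch containing $t_0$ and $t_0+1$, this holds because $r_j\ge t_0$. For a late slot, it holds because the $\Delta$ preceding slots are in the same epoch.

Fix a slot $t$ and a class $i$, and consider the class-$i$ jobs of $J$ that are active in $t$. Their first slots lie in $(t-\Delta,t]$, which meets at most two epochs longer than $\Delta$. So their uncovered work is done in at most three gaps. Each of these has budget at most $2F_t$, by Lemma 1(3). The windows of these jobs lie in an interval of length $2^{i+2}$. Hence
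$$\sum w'_j\le3(2F_t)^{1/\alpha}2^{(i+2)\beta}\le12F_t^{1/\alpha}2^{i\beta}. \tag{3}$$
Since $e_j-r_j>2^{i-1}$ and $w'_j\le w_j$, these jobs satisfy $\sum w'_j/(e_j-r_j)\le\sigma_i(t)$. Summing over $i$ and over $t\in(t_0,e]$ shows that the speeds $\sigma_i$ supply at least $\sum_{j\in J}w'_j$. □

**Lemma 7.** *No work is left of a long job with $e_j=d_j$. The instance given to SPLIT is feasible.*

*Proof.* Fix a multiple $e$ of $\kappa$ and an integer $d\in[e,e+\kappa)$. Let $W$ be the total work left at time $e$ of the long jobs with $e\le d_j\le d$. We claim that $W$ is at most the work that OPT does on long jobs in $(e,d]$.

Suppose that $W>0$. Let $t_0<e$ be the last integer time at which every long job with $r_j<t_0$ and $d_j\le d$ has been completed or withdrawn. Time 0 has this property. Let $J$ be the set of long jobs with $r_j\ge t_0$ and $d_j\le d$.

By the choice of $t_0$ and the deadline order, all the speed $s$ in $(t_0,e]$ is spent on $J$. Every job that contributes to $W$ is also in $J$. Thus
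$$W\le\sum_{j\in J}w_j-s(t_0,e].$$
OPT completes $J$ within $(t_0,d]$, so the claim follows from Lemma 6.

Taking $d=e$ gives the first statement. The other values of $d$ show that the jobs handed over at time $e$ can be completed by EDF, using the speed that OPT devotes to long jobs in $(e,e+\kappa]$. The jobs that are not long can be run as in OPT. □

**Lemma 8.** *The speed $s$ uses energy $O(E_K\log(1+\Delta/\kappa))$ in each epoch $K$.*

*Proof.* The base speed uses at most $3^\alpha E_K\sum_{n\le N}1/n$.

For $t\in K$, let $\delta(t)\ge1$ be the distance to the nearest slot outside $K$, counting slot 0 as outside. Inner jobs contribute to $\sum_i\sigma_i(t)$ at most twice their AVR speed, and this speed has energy $O(E_K)$.

Any other long job active in $t$ has $\ell_j>\delta(t)$ and $\ell_j\ge\kappa$. So such a job exists only if $\delta(t)<\Delta$, and its class satisfies $2^{i+1}>\max(\delta(t),\kappa)$. Since $F_t\le E_K$, the caps of all these classes sum to
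$$O\Big(\big(E_K/\max(\delta(t),\kappa)\big)^{1/\alpha}\Big).$$
Each value of $\delta$ occurs at most twice in $K$. Summing the $\alpha$-th powers over $\delta<\Delta$ gives the bound. □

We can now prove the main result.

**Theorem 4.** *Let $\alpha>1$ be fixed, let windows have length at most $\Delta$, and let the lookahead be $\lambda\in\{1,2,\dots,\infty\}$. For every battery capacity and arbitrary harvests, there is a deterministic online algorithm with competitive ratio*
$$O\big(\log(1+\Delta/\lambda)+\Lambda(\Delta)^\alpha\big).$$
*For an unbounded battery, no online algorithm improves on this by more than a constant factor.*

*Proof.* The jobs given to SPLIT have windows of length at most $D$, and they form a feasible instance by Lemma 7. So all deadlines are met, by Theorem 3. The processor runs at $s$ plus the speed of SPLIT. The upper bound follows from Lemma 8, Theorem 3 and Lemma 1(2). The lower bound follows from Theorems 1 and 2. □

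## 6 Light of Bounded Contrast

We now allow windows of any length, and assume that the harvest lies between known positive bounds of ratio $\rho$. By changing units we take $1\le h_t\le\rho$.

Call $(\tau_k,\tau_{k+1}]$ *block $k$*. It consists of gap $k$, if this is nonempty, and one mark. It has more than $f_k/\rho$ slots and at most $f_k+1$. Its harvest is at most $f_k+\rho$, and the budgets of its epochs are at least $f_k$. Hence
$$f_k\le f_{k+1}\le2f_k+\rho,\qquad \operatorname{cap}(\text{block }k)\ge\max(1,f_k\rho^{-\beta}). \tag{4}$$

**Lemma 9.** *With a perfect forecast, there is an $O(\Lambda(\rho)^\alpha)$-competitive algorithm.*

*Proof.* Run SPLIT with $D=\infty$ and a new choice of $L$. The finiteness of $D$ was used only for the jobs of level at least $L$ in Lemma 5. By (1) and Lemma 4(2), these jobs contribute at most $12R^{-L}$ per group to $\|u\|_a$. It thus suffices to show that each side has $O(\log2\rho)$ nonempty groups, and to choose the least $L$ for which $R^L$ exceeds this bound.

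Let $\phi_k=\max(1,f_k)$, and let $K$ be an epoch in block $k$. Then $\operatorname{cap}(K)\le3\rho\phi_k$. By (4), each neighboring block has capacity at least $\phi_k/(3\rho^2)$.

Take a job that belongs to a side of $K$. If its middle has at least three epochs, the middle contains a neighboring block. So
$$\operatorname{cap}(K)/(9\rho^3)\le b_j\le\operatorname{cap}(K).$$
These jobs occupy $O(\log2\rho)$ bins, and hence $O(\log2\rho)$ groups by Lemma 4(3). Jobs with shorter middles form at most five further groups. □

**Lemma 10.** *With no forecast, there is an $O(\log2\rho)$-competitive algorithm.*

*Proof.* Use the algorithm of Section 5 with $\kappa=1$, no late slots, and a new base speed. On a mark $K$, set $s_0=9G_K$. In the $n$-th slot of gap $k$, set
$$s_0=18\big(2f_k/\max(n,f_k/\rho)\big)^{1/\alpha}.$$
A gap has at most $f_k$ slots, so $s_0$ uses energy $O(E_K\log2\rho)$ in each epoch.

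*Deadlines.* We reprove Lemma 6, after which the proof of Lemma 7 applies unchanged. The base speed supplies nine times the capacity of every mark. It does the same for every prefix of gap $k$ with at least $f_k/(2\rho)$ slots, which includes the whole gap. So the earlier proof works unless $(t_0,e]$ ends with a shorter, nonempty prefix of some gap $k$.

In that case $f_k>2\rho$, and so $f_{k-1}>f_k/4$ by (4). The prefix has capacity at most $2f_k\rho^{-\beta}$, which is at most eight times the capacity of block $k-1$. If $(t_0,e]$ contains that block, the surplus of $s_0$ there covers the prefix.

Otherwise $t_0>\tau_{k-1}$. Then for every $t\in(t_0,e]$, the energy that OPT spends in $(t_0,e]$ is at most
$$f_k+(f_{k-1}+\rho)+f_k/2\le3f_k\le12F_t .$$
Declare all slots of $(t_0,e]$ uncovered. The final bound in (3) still holds, since $12^{1/\alpha}4^\beta\le12$. The rest of the proof is unchanged.

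*Energy.* On a mark $K$, the caps give $\sum_i\sigma_i=O(G_K)$. Now let $K$ be gap $k$. Consider the jobs whose windows meet $K$ and that are inner or have $\ell_j\le f_k/\rho$. Their windows lie in $K$ extended by at most $f_k/\rho$ slots in each direction. OPT spends at most $4f_k$ there, so AVR on these jobs uses energy $O(E_K)$.

Every other job active in $t\in K$ has $\ell_j>\max(\delta(t),f_k/\rho)$. As in Lemma 8, the classes of these jobs use energy
$$O\Big(E_K\sum_{1\le\delta\le f_k}\frac1{\max(\delta,f_k/\rho)}\Big)=O(E_K\log2\rho).$$
Lemma 1(2) completes the proof. □

**Theorem 5.** *Let $\alpha>1$ be fixed. Suppose that the harvest lies between known positive bounds of ratio $\rho$, and that windows are unrestricted. For every battery capacity, there is an $O(\log2\rho)$-competitive algorithm with no forecast, and an $O(\Lambda(\rho)^\alpha)$-competitive algorithm with a perfect forecast. For an unbounded battery, both bounds are optimal up to constant factors.*

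*Proof.* The upper bounds are Lemmas 10 and 9.

For the lower bounds, take the instances of Theorem 1 with $\lambda=1$, and those of Theorem 2. They end by time $T=\Delta+1$, have $h_1=1$, and have all harvests at most $(2T)^\alpha$. Raise every harvest to at least $1/T$. The harvests then lie between bounds of ratio $T(2T)^\alpha$, which is at most $\rho$ for a suitable $\Delta=\rho^{\Omega(1)}$ when $\rho$ is large.

This change preserves feasibility, and it at most doubles $h(0,t]$ for every $t\le T$. Since $B=\infty$, a $c$-competitive algorithm for the raised harvests gives a $2c$-competitive algorithm, with the same lookahead, for the original instances. The proofs of Theorems 1 and 2 now give the two bounds. □
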